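# A Short Proof of Convergence for Iterative Weighted Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits a theorem of Aktaş and Pınar: when iterative weighted hard thresholding is applied to a smooth convex function, the iterates converge as soon as they have a limit point. We give a short, self-contained proof. Each iterate is a Bregman projection of its predecessor onto the sparse part of a sublevel set, and near a limit point such a projection cannot increase the Bregman distance to that point. The argument uses no stationarity condition, no cocoercivity of the gradient, and no case analysis of sparsity patterns. It applies to quasiconvex functions and also yields the theorem for general Bregman kernels.

**Key words.** Sparsity constraint, Iterative Hard Thresholding, Bregman projection, Quasiconvexity.

**AMS subject classifications.** 65K05, 90C26

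## 1. Introduction

In compressed sensing and in variable selection, one looks for a vector that explains the data with few nonzero entries. This leads to the optimization model

$$
\min_x \ f(x) \quad \text{s.t.} \quad \|x\|_0\le s, \tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and $\|x\|_0$ counts the nonzero entries of $x$. Iterative hard thresholding (IHT) treats (1.1) by taking a gradient step and keeping the $s$ entries of largest magnitude. Aktaş and Pınar [1] introduced a diagonally weighted version, IWHT. Their main convergence theorem [1, Theorem 4.8] states that, for smooth convex $f$, an IWHT sequence with a limit point converges to that point. It requires neither restricted strong convexity nor the Kurdyka–Łojasiewicz (KŁ) property.

Our aim is to give a simpler proof of this theorem. We measure progress by the gap between $f$ and the quadratic model that the algorithm minimizes. This gap is a Bregman distance, and in that distance a whole IWHT iteration is a single projection.

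### 1.1. Related Work

IHT was analyzed for least squares in [7] and for general smooth functions in [6], where its limit points were shown to be stationary. Convergence of bounded sequences under the KŁ property follows from [4].

The proof in [1] first shows that the steps tend to zero and that limit points are stationary, and it characterizes stationary points coordinatewise. It then distinguishes three cases, according to whether the limit point has $s$ nonzero entries and, if not, whether the sparsity pattern changes. Each case uses cocoercivity of the gradient, and the last needs a computation over three blocks of coordinates. The Bregman version [1, Theorem A.4] replaces cocoercivity by a three-point inequality and keeps the three cases.

Another approach regards the iteration as a finite union of nonexpansive maps, which gives local convergence near strong fixed points [11, 14]. Alcantara and Lee [3, Theorem 4.4] obtain convergence of the entire sequence by showing that limit points are fixed points and then identifying the active maps. They require the iteration map to be single-valued at the limit point, as does their result for IHT [2, Theorem 2.1]. The theorem of [1] has no such hypothesis, and Remark 3.4 shows that the hypothesis can fail.

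Our proof combines three known ideas.

- A Bregman gradient step is a proximal point step for another Bregman distance. This is Theorem 1 of Zhou, Liang and Shen [15]. For least squares it is the surrogate functional of [12], used for IHT in [7].
- A proximal point step is a projection onto a sublevel set. This is exploited for convex functions in [10], and [8] notes that it covers gradient descent with a fixed step. Bregman proximal methods for quasiconvex functions are studied in [13].
- Projections onto a finite union of convex sets become trapped near a limit point. Bauschke and Noll [5, Theorem 3.4] argue in this way for alternating projections. The proof in [1] also rests on a distance that decreases locally, and on the fact that nearby points contain the support of the limit point in theirs.

Our contribution is the observation that these ideas together make both the preparatory results and the case analysis unnecessary.

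### 1.2. Notation

We write $C_s=\{x\in\mathbb R^n:\|x\|_0\le s\}$, which is a closed set, and $\mathcal P_{C_s}$ for the set-valued Euclidean projection onto it. The support of $x$ is $I_1(x)=\{i:x_i\ne0\}$. For $A\succeq0$ we put $\|x\|_A=\sqrt{x^TAx}$. A limit point of a sequence is the limit of one of its subsequences.

### 1.3. Contributions and Organization of the Paper

- Section 2 recalls the definitions and the one identity that we need.
- Section 3 proves [1, Theorem 4.8], with convexity weakened to quasiconvexity. Stationarity of the limit and, for convex $f$, the $O(1/k)$ rate follow as consequences.
- Appendix A derives the theorem for general Bregman kernels by the same argument, without assuming separability.

## 2. Preliminaries

**Definition 2.1 (Bregman distance).** If a function $g$ is differentiable at $x$ and finite at $y$, we set

$$
B_g(y,x)=g(y)-g(x)-\nabla g(x)^T(y-x).
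$$

This expression is linear in $g$, and it equals $\frac12\|y-x\|_A^2$ when $g=\frac12\|\cdot\|_A^2$. Expanding the definition gives the three-point identity of Chen and Teboulle [9]:

$$
\big(\nabla g(y)-\nabla g(x)\big)^T(u-y)=B_g(u,x)-B_g(u,y)-B_g(y,x). \tag{2.1}
$$

The left side is the derivative of $B_g(\cdot,x)$ at $y$ in the direction $u-y$.

**Definition 2.2 ($H$-smoothness).** Let $H\succeq0$ be diagonal. A continuously differentiable function $f$ is $H$-smooth if $B_f(y,x)\le\frac12\|y-x\|_H^2$ for all $x,y\in\mathbb R^n$.

**Definition 2.3 (Quasiconvexity).** A function $f$ is quasiconvex if $f(u)\le\max\{f(x),f(y)\}$ whenever $u$ lies on the segment $[x,y]$.

Every convex function is quasiconvex.

## 3. Algorithm and Convergence Analysis

Throughout this section, as in [1], $f$ is $H$-smooth and $D$ is a diagonal matrix with $D\succ H$. Define

$$
T(x)=D^{-1/2}\,\mathcal P_{C_s}\big(D^{1/2}x-D^{-1/2}\nabla f(x)\big).
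$$

> **Algorithm 3.1: Iterative Weighted Hard Thresholding (IWHT) [1]**
>
> **Input:** $D$ and $x_0\in C_s$.
>
> **For** $k=0,1,2,\dots$, choose any $x_{k+1}\in T(x_k)$.

### 3.1. The Iteration as a Bregman Projection

Let $\varphi=\frac12\|\cdot\|_D^2-f$ and $G=\frac12(D-H)\succ0$, and abbreviate $B=B_\varphi$. By $H$-smoothness,

$$
B(y,x)=\tfrac12\|y-x\|_D^2-B_f(y,x)\ \ge\ \|y-x\|_G^2 . \tag{3.1}
$$

**Lemma 3.1.** *The set $T(x)$ consists of the minimizers of $f+B(\cdot,x)$ over $C_s$. Consequently, along an IWHT sequence the values $f(x_k)$ are nonincreasing, and*

$$
B(x_{k+1},x_k)\le B(u,x_k)\qquad\text{for all } u\in C_s \text{ with } f(u)\le f(x_{k+1}). \tag{3.2}
$$

*Proof.* With a constant $c$ independent of $u$,

$$
\begin{aligned}
f(u)+B(u,x)&=f(x)+\nabla f(x)^T(u-x)+\tfrac12\|u-x\|_D^2\\
&=\tfrac12\big\|D^{1/2}u-\big(D^{1/2}x-D^{-1/2}\nabla f(x)\big)\big\|_2^2+c .
\end{aligned}
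$$

Since $D^{1/2}$ maps $C_s$ onto itself, the first statement follows. Thus

$$
f(x_{k+1})+B(x_{k+1},x_k)\le f(u)+B(u,x_k)\qquad\text{for all }u\in C_s . \tag{3.3}
$$

This implies (3.2). Since $B\ge0$, the choice $u=x_k$ gives $f(x_{k+1})\le f(x_k)$. ∎

Inequality (3.2) says that $x_{k+1}$ is a Bregman projection of $x_k$ onto $C_s\cap\{f\le f(x_{k+1})\}$.

### 3.2. Convergence of the Point Sequence

For convex $f$, the following statement is [1, Theorem 4.8].

**Theorem 3.2.** *Let $f$ be quasiconvex and $H$-smooth, and let $(x_k)$ be generated by IWHT with $D\succ H$. If $\bar x$ is a limit point of $(x_k)$, then $x_k\to\bar x$.*

*Proof.* Since $C_s$ is closed, $f$ is continuous and $f(x_k)$ is nonincreasing, we have $\bar x\in C_s$ and $f(\bar x)\le f(x_k)$ for all $k$. Nonzero entries stay nonzero under small perturbations, so there is $r>0$ such that $I_1(\bar x)\subseteq I_1(y)$ whenever $\|y-\bar x\|_G<2r$. Put $b_k=B(\bar x,x_k)$. We claim that

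$$
b_k<r^2\quad\Longrightarrow\quad b_{k+1}\le b_k. \tag{3.4}
$$

Suppose $b_k<r^2$. Taking $u=\bar x$ in (3.2) gives $B(x_{k+1},x_k)\le b_k<r^2$. By (3.1), both $x_{k+1}$ and $\bar x$ are at $G$-distance less than $r$ from $x_k$. Hence $I_1(\bar x)\subseteq I_1(x_{k+1})$.

The segment $[x_{k+1},\bar x]$ therefore lies in $C_s$, and $f\le f(x_{k+1})$ on it by quasiconvexity. By (3.2), the minimum of $B(\cdot,x_k)$ on this segment is attained at $x_{k+1}$. The derivative there in the direction $\bar x-x_{k+1}$ is thus nonnegative, which by (2.1) reads

$$
0\le b_k-b_{k+1}-B(x_{k+1},x_k). \tag{3.5}
$$

This proves (3.4).

By continuity, $b_k\to0$ along a subsequence. So $b_K<r^2$ for some $K$, and by (3.4) the sequence $(b_k)_{k\ge K}$ is nonincreasing. Hence $\|x_k-\bar x\|_G^2\le b_k\to0$. ∎

The proof never compares the supports of $x_k$ and $x_{k+1}$, and it uses no information about $\nabla f(\bar x)$. This is why the cases in [1] do not arise. Stationarity, which is an input to the earlier proofs, now follows from convergence, as does the $O(1/k)$ rate in [1, Corollary 4.10].

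**Corollary 3.3.** *Under the hypotheses of Theorem 3.2, the limit is $D$-stationary, that is, $\bar x\in T(\bar x)$. If $f$ is convex and $K$ is as in the proof above, then*

$$
f(x_k)-f(\bar x)\le\frac{b_K}{k-K}\qquad\text{for all }k>K .
$$

*Proof.* Letting $k\to\infty$ in (3.3) shows that $\bar x$ minimizes $f+B(\cdot,\bar x)$ over $C_s$. By Lemma 3.1, $\bar x\in T(\bar x)$.

Now let $f$ be convex, $j\ge K$ and $0<t\le1$. We saw that $u_t=x_{j+1}+t(\bar x-x_{j+1})$ lies in $C_s$. Convexity and (3.3) give

$$
t\big(f(x_{j+1})-f(\bar x)\big)\le f(x_{j+1})-f(u_t)\le B(u_t,x_j)-B(x_{j+1},x_j).
$$

Divide by $t$ and let $t\downarrow0$. By (2.1) and $B\ge0$, we obtain $f(x_{j+1})-f(\bar x)\le b_j-b_{j+1}$. Sum over $j=K,\dots,k-1$ and use $f(x_k)\le f(x_{j+1})$. ∎

**Remark 3.4 (Ties).** Let $n=2$, $s=1$, $H=I$ and $f(x)=\frac12\|x-a\|_2^2$.

For $a=(1,2)$, $D=2I$ and $x_0=(2,0)$, the iterates are $x_k=(1+2^{-k},0)$. At their limit, $T(\bar x)=\{(1,0),(0,1)\}$. Theorem 3.2 thus covers limits excluded by the single-valuedness hypothesis of [2, 3].

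For $a=(1,1)$ and $D=H$, we have $T(x)=\{(1,0),(0,1)\}$ for every $x$, and the iterates may alternate forever. So $D\succ H$ cannot be relaxed to $D\succeq H$.

## 4. Conclusion

We proved the convergence theorem of Aktaş and Pınar by viewing IWHT as a sequence of Bregman projections onto sparse sublevel sets. Convexity of $f$ enters only through its sublevel sets. Once (3.3) is available, the proof uses only that $C_s$ is closed and contains the segment from $\bar x$ to each of its points near $\bar x$. Every finite union of closed convex sets has these two properties, so the proof also applies when the quadratic model is minimized over such a set.

## Appendix A. Convergence for General Bregman Distances

Let $h:\mathbb R^n\to(-\infty,\infty]$ be convex, and differentiable on $U=\operatorname{int}\operatorname{dom}h$. Suppose that $L_hh-f$ is convex and that $L>L_h>0$. A Bregman proximal gradient (BPG) sequence is a sequence in $C_s\cap U$ satisfying

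$$
x_{k+1}\in\operatorname*{arg\,min}_{u\in C_s\cap\operatorname{dom}h}\ \nabla f(x_k)^T(u-x_k)+L\,B_h(u,x_k).
$$

We impose the conditions of [1, Assumption 2].

**Assumption A.1.** For sequences $(z_k)$ in $U$ and points $z\in\operatorname{dom}h$:

1. $z_k\to z$ implies $B_h(z,z_k)\to0$;
2. $B_h(z,z_k)\to0$ implies $z_k\to z$;
3. $B_h(z_{k+1},z_k)\to0$ implies $z_{k+1}-z_k\to0$.

The next theorem is [1, Theorem A.4], with convexity weakened to quasiconvexity and with no condition on separability or on $\|\bar x\|_0$. The requirement $\bar x\in\operatorname{dom}h$ is automatic when $h$ is finite. It is implicit in [1], where conditions 1 and 2 are applied at $\bar x$.

**Theorem A.2.** *Let $f$ be continuously differentiable and quasiconvex, and let Assumption A.1 hold. If a BPG sequence $(x_k)$ has a limit point $\bar x\in\operatorname{dom}h$, then $x_k\to\bar x$.*

*Proof.* This time take $\varphi=Lh-f$, $B=B_\varphi$ and $b_k=B(\bar x,x_k)$. Convexity of $L_hh-f$ gives

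$$
B=LB_h-B_f\ge(L-L_h)B_h\ge0. \tag{A.1}
$$

The BPG objective equals $f(u)+B(u,x_k)-f(x_k)$, so (3.3) and (3.2) hold with $C_s\cap\operatorname{dom}h$ in place of $C_s$. Taking $u=x_k$ in (3.3) shows that $f(x_k)$ decreases to $f(\bar x)$ and that

$$
B(x_{k+1},x_k)\le f(x_k)-f(x_{k+1})\to0 .
$$

By (A.1) and condition 3, $x_{k+1}-x_k\to0$.

Along any subsequence on which $b_k\to0$, (A.1) and condition 2 give $x_k\to\bar x$, and hence $x_{k+1}\to\bar x$. There is therefore an $N$ such that $I_1(\bar x)\subseteq I_1(x_{k+1})$ whenever $k\ge N$ and $b_k<1/N$. For these $k$, the segment $[x_{k+1},\bar x]$ lies in $C_s\cap\operatorname{dom}h$, and $f\le f(x_{k+1})$ on it. As before, (3.2) and (2.1) yield (3.5), so $b_{k+1}\le b_k$.

By condition 1 and the continuity of $B_f$, we have $b_k\to0$ along a subsequence. Thus $(b_k)$ is eventually nonincreasing and tends to zero. Finally, (A.1) and condition 2 give $x_k\to\bar x$. ∎
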